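# Sharp Approximation of Spectra by AR(2) Mixtures and the Effect of Spectral Zeros

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how well a spectrum can be approximated uniformly by the spectrum of a mixture of $J$ independent AR(2) processes. The AR(2) decomposition theorem of Gao, Shen, Shahbaba, Fortin and Ombao asserts the rate $J^{-1}$ for Lipschitz spectra. For strictly positive spectra of any smoothness $s>0$, we obtain the optimal rate $J^{-s}$. For every Lipschitz spectrum $f$, we show that the best error with free phases is $\{\Lambda^*(f)+o(1)\}\log J/J$, with an explicit constant that is positive exactly when $f\not\equiv0$ has a zero. The asserted rate therefore fails for all such spectra. We also find the exact constant for equal frequency bands when $s>1$, and the worst-case rate over every Hölder ball. Over the Lipschitz ball, this rate is $\log^2J/J$ for equal bands and $\log J/J$ for free phases.

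## 1. Introduction

This paper asks how many AR(2) sources are needed to reproduce a given spectrum. In the evolutionary state-space model of Gao et al. (2016), a brain signal is a mixture of independent AR(2) processes, each attached to one frequency band. Their Theorem 2 justifies this choice. It states that continuous spectra are $L_2$ limits of mixture spectra, and that $J$ equal bands give uniform error $O(J^{-1})$ for a Lipschitz spectrum.

As a motivating example, consider a signal that has been differenced, or passed through a notch filter to remove line noise. Its spectrum vanishes at some frequency. Every AR(2) source puts power at that frequency, and independent sources cannot cancel. Narrow peaks reduce this leakage, but leave ripples between neighboring peaks. The best error is set by the balance between these two effects.

Later work has estimated the phases from data (Granados-Garcia et al., 2021) and has given upper bounds for related positive mixtures (Trivedi et al., 2021; Nguyen et al., 2025). We know of no earlier result that identifies the true rate for AR(2) mixtures.

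Our contributions are the following. (1) We find the first-order asymptotics of the best error, including the constant, for every Lipschitz spectrum with a zero. (2) We deduce that a nonzero Lipschitz spectrum admits the rate $J^{-1}$ if and only if it is strictly positive, which corrects the uniform bound of Gao et al. (2016). (3) For positive spectra, we extend that rate to the optimal $J^{-s}$ for all $s>0$, and to a geometric rate in the analytic case. (4) We give matching upper and lower bounds over all Hölder balls, for both equal bands and free phases. (5) We give rates for unequal bands.

## 2. AR(2) Mixture Model

We use the angular frequency $\theta=2\pi\omega\in[0,\pi]$. A *spectrum* is a continuous, nonnegative, even, $2\pi$-periodic function, and $\|\cdot\|$ is the supremum norm.

For $s=k+\alpha$ with integer $k\ge0$ and $0<\alpha\le1$, let $\|f\|_{(s)}$ be the largest of $\|f\|,\dots,\|f^{(k)}\|$ and the $\alpha$-Hölder constant of $f^{(k)}$. Let $\mathcal H^s$ be the set of spectra with $\|f\|_{(s)}\le1$. Thus $s=1$ is the Lipschitz case. Throughout, $L=\log J$.

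### 2.1 Mixtures on fixed frequency bands

An AR(2) process whose polynomial has roots of modulus $e^\delta>1$ and phases $\pm\psi$, with $0<\psi<\pi$, has spectrum proportional to
$$
k_\delta(\theta,\psi)=\frac{e^\delta\sinh\delta\,\sin^2\psi}{\pi\{\cosh\delta-\cos(\theta-\psi)\}\{\cosh\delta-\cos(\theta+\psi)\}}. \tag{2.1}
$$
The spectrum of a mixture of independent sources is a nonnegative combination of their spectra. As in Gao et al. (2016), let $\mathcal F_J$ consist of these combinations with $J$ sources, the $j$th having its phase in $[(j-1)\pi/J,\,j\pi/J)$. Put
$$
E_J(f)=\inf_{g\in\mathcal F_J}\|f-g\|.
$$

### 2.2 Mixtures with free phases

Let $\mathcal F_J^*$ consist of all nonnegative combinations of $J$ causal AR(2) spectra. Real roots, AR(1) sources and white noise are allowed. The corresponding error $E_J^*(f)$ is at most $E_J(f)$.

## 3. Construction of the Mixtures

Let $G_n=\{(j-\frac12)\pi/n:1\le j\le n\}$ be the centers of $n$ equal bands. For $1\le\lambda\le2n$, define
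$$
T_{n,\lambda}h(\theta)=\frac\pi n\sum_{\psi\in G_n}h(\psi)\,k_\delta(\theta,\psi),\qquad \delta=\frac{\lambda}{2n}.
$$
If $h\ge0$, this is a mixture spectrum with one source at each point of $G_n$ where $h>0$.

### 3.1 Positive spectra

Let $u_m(\theta)=\sin\{(m+1)\theta\}/\sin\theta$, a cosine polynomial of degree $m$.

**I.A** Approximate $f$ by $\sum_{m\le N}c_mu_m$, where $N$ is a small multiple of $J$.

**I.B** Set $h=\sum_{m\le N}c_me^{m\delta}u_m$ with $\delta=(s+2)L/J$, and return $T_{J,2J\delta}h$.

### 3.2 Spectra with zeros

Here the weights in I.B may be negative, so we proceed differently.

**II.A** Set $A=L^3/J$ and $h=(f-2A)_+$.

**II.B** Approximate $h$ by a mixture $g_0$ that uses almost all the sources, with $\lambda=L+\log L$. For equal bands, use one grid. For free phases, use local grids whose densities minimize the largest leakage into $Z_A=\{\theta\in[0,\pi]:f(\theta)\le A\}$.

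**II.C** Take an integer $m\in[J/\sqrt L,\,2J/\sqrt L]$, and return $g=g_0+T_{m,3\log L}(f-g_0)_+$.

## 4. Theory

We begin with the exact asymptotics. Let $Z$ be the set of zeros of $f$ in $[0,\pi]$, and put
$$
W(\theta,\psi)=\frac{\sin^2\psi}{(\cos\theta-\cos\psi)^2},\qquad W_\nu(\psi)=\int W(\theta,\psi)\,d\nu(\theta).
$$
Define
$$
\Lambda(f)=\frac1{2\pi}\sup_{z\in Z}\int f(\psi)W(z,\psi)\,d\psi,\qquad
\Lambda^*(f)=\frac1{2\pi^2}\sup_\nu\left(\int\sqrt{f(\psi)W_\nu(\psi)}\,d\psi\right)^2 .
$$
Here $\nu$ ranges over probability measures on $Z$, and the integrals are over $[0,\pi]\setminus Z$. Both constants are $0$ if $Z$ is empty.

**Theorem 1.** *Let $f$ be a Lipschitz spectrum.*

*(a) The constant $\Lambda^*(f)$ is finite, and*
$$
\lim_{J\to\infty}\frac{J}{\log J}\,E_J^*(f)=\Lambda^*(f).
$$

*(b) We have $\liminf_{J\to\infty}JE_J(f)/\log J\ge\Lambda(f)$. If $\|f\|_{(s)}<\infty$ for some $s>1$, then $\Lambda(f)$ is finite and*
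$$
\lim_{J\to\infty}\frac{J}{\log J}\,E_J(f)=\Lambda(f).
$$

Theorem 1 places no condition on the zero set. Both constants are positive whenever $f\not\equiv0$ has a zero. A single zero therefore rules out the rate $J^{-1}$, however smooth $f$ is and however the phases and moduli are chosen. The next result shows that smoothness is fully used when there is no zero.

**Theorem 2.** *Let $s>0$ and $0<\mu\le1/4$. For $J\ge J_0(s,\mu)$, with suprema over $f\in\mathcal H^s$ satisfying $f\ge\mu$,*
$$
\tfrac14(2J+1)^{-s}\le\sup_fE_J^*(f)\le\sup_fE_J(f)\le C_sJ^{-s}.
$$
*If $f$ is positive and real analytic, then $E_J(f)=O(e^{-cJ})$ for some $c>0$. Both upper bounds are attained with phases at the band centers and a common modulus.*

By Theorems 1 and 2 and scaling, a nonzero Lipschitz spectrum satisfies $E_J(f)=O(J^{-1})$ if and only if $\min f>0$. Our last result gives the best guarantee available from smoothness alone.

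**Theorem 3.** *As $J\to\infty$, the worst-case errors have the following exact orders, with constants depending only on $s$.*

| | $0<s<1$ | $s=1$ | $s>1$ |
|---|---|---|---|
| $\sup_{f\in\mathcal H^s}E_J(f)$ | $J^{-s}$ | $\log^2J/J$ | $\log J/J$ |
| $\sup_{f\in\mathcal H^s}E_J^*(f)$ | $J^{-s}$ | $\log J/J$ | $\log J/J$ |

*The upper bounds in the first row are attained with phases at least $\pi/J$ apart.*

Phases that are $\pi/J$ apart lie in different bands of any partition whose bands have width at most $\pi/J$. Hence the upper bounds of Theorem 2 and of the first row also hold for unequal bands of maximal width $\xi$, with $J$ replaced by $\lfloor\pi/\xi\rfloor$. All proofs appear in the Supplementary File below.

## 5. A Comparison to Existing Results

The closest result is Theorem 2 of Gao et al. (2016). Its uniform bound concerns $s=1$ and equal bands, and comes with no lower bound. Granados-Garcia et al. (2021) argue that estimating the phases gives a more parsimonious model. Theorems 1 and 3 quantify this gain. It is the factor $\Lambda/\Lambda^*$ for a smooth spectrum with a zero, and a factor of order $\log J$ over the Lipschitz ball.

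For location-scale mixtures on the line, Nguyen et al. (2025) obtain $L_p$ upper bounds for $s\le1$, such as $J^{-s/(2s+1)}$ in $L_2$. Positive sums of Cauchy kernels also model quantum baths. In that setting, Trivedi et al. (2021) prove polynomial convergence, and Xiang et al. (2026) find the optimal error for the positive target $1/|\omega|$ on a finite band. Yuge (2027) shows that real zeros prevent an exact realization with all modes damped. Theorem 1 measures the effect of such zeros on approximation by independent sources.

Several of our tools are borrowed. Undoing the smoothing before discretizing, as in I.B, follows the idea used for mixtures by Kruijer et al. (2010). Removing poles with a Blaschke product and counting them by capacity is classical in rational approximation (Gonchar, 1969). Lemma 3 is a version of Grötzsch's length-area argument, and its second part is related to area bounds for half-plane capacity (Lalley et al., 2009). The free-phase construction uses a Whitney partition and the maximal function (Stein, 1970); DeVore (1986) used the latter in rational approximation. Its optimality condition resembles that of Kiefer and Wolfowitz (1960). The main new steps are the sharp inequality of Lemma 4 and the constructions that attain it.

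## 6. Examples

Let $e_t$ be white noise with unit variance.

**Differencing.** For $Y_t=e_t-e_{t-1}$, we have $f=2-2\cos\theta$ and $f(\psi)W(0,\psi)=4\cos^2(\psi/2)$. Hence
$$
E_J(f)\sim\frac{\log J}{J},\qquad E_J^*(f)\sim\frac8{\pi^2}\frac{\log J}{J}. \tag{6.1}
$$
For $Y_t=e_t-ae_{t-1}$ with $|a|<1$, both errors decay at least geometrically.

**Notch filtering.** For $Y_t=e_t-2\cos z\,e_{t-1}+e_{t-2}$, we have $f=4(\cos\theta-\cos z)^2$ and $f(\psi)W(z,\psi)=4\sin^2\psi$. Thus (6.1) holds for every notch frequency $z$.

## 7. Concluding remarks

For smooth spectra, the accuracy of an AR(2) mixture depends first on whether the spectrum has a zero. Filters that create zeros can therefore greatly increase the number of sources required.

Our results are asymptotic in $J$ and concern approximation rather than estimation. The upper bounds carry over to $L_2$, but we do not claim that they are sharp there. For equal bands, we have proved that the limit exists only when $s>1$.

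## Supplementary File

Constants $C,c>0$ may change from line to line, and $J$ is large.

### S1. Properties of the operator $T_{n,\lambda}$

Subtracting the Poisson kernels at $\theta-\psi$ and $\theta+\psi$ gives
$$
k_\delta(\theta,\psi)=\frac{2e^\delta}\pi\frac{\sin\psi}{\sin\theta}\sum_{k\ge1}e^{-k\delta}\sin k\theta\sin k\psi .
$$
For an integer $q$, the average of $\cos q\psi$ over $G_n$ is $(-1)^l$ if $q=2nl$, and is $0$ otherwise. Therefore
$$
T_{n,\lambda}u_m(\theta)=e^\delta\sum_{l\in\mathbb Z}(-1)^le^{-|m+1+2nl|\delta}\,\frac{\sin\{(m+1+2nl)\theta\}}{\sin\theta}. \tag{S.1}
$$

For $\theta,\psi\in[0,\pi]$ and $\delta\le1$, we also have
$$
k_\delta\le\frac{C\delta}{\delta^2+(\theta-\psi)^2},\qquad
k_\delta\le\frac{e^\delta\sinh\delta}\pi W,\qquad
|\theta-\psi|\,|\partial_\theta k_\delta|\le4k_\delta, \tag{S.2}
$$
$$
W\le4|\theta-\psi|^{-2},\qquad|\partial_\psi W|\le C|\theta-\psi|^{-3}. \tag{S.3}
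$$
The first bound uses $\sin\psi\le2\sin\{(\theta+\psi)/2\}$. The second follows on replacing $\cosh\delta$ by $1$. For the others, note that $\theta+\psi$ is at distance at least $|\theta-\psi|$ from $2\pi\mathbb Z$, and use
$$
\frac{|\sin t|}{\cosh\delta-\cos t}\le\left|\cot\frac t2\right|\le\frac2{\operatorname{dist}(t,2\pi\mathbb Z)},\qquad
W=\frac14\left(\cot\frac{\psi-\theta}2+\cot\frac{\psi+\theta}2\right)^2 .
$$

**Lemma 1.** *Let $T=T_{n,\lambda}$, and let $h:[0,\pi]\to[0,B]$ be $K$-Lipschitz.*

*(a) $\|Th-h\|\le CK\delta\log\{e+B/(K\delta)\}+CB\lambda e^{-\lambda}$.*

*(b) $\|(Th)'\|\le CK+CBn\lambda e^{-\lambda}$.*

*(c) If $\theta$ is at distance $a>0$ from the support $S$ of $h$, then $|(Th)'(\theta)|\le4Th(\theta)/a$ and*
$$
Th(\theta)\le\frac{e^\delta\sinh\delta}\pi\left\{\int_Sh(\psi)W(\theta,\psi)\,d\psi+\frac{CK}n\int_S\frac{d\psi}{(\theta-\psi)^2}\right\}.
$$

*Proof.* By (S.1) with $m=0$,
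$$
T1-1=\sum_{l\ge1}(-1)^le^{-l\lambda}\{2\cos2nl\theta-(e^{2\delta}-1)u_{2nl-2}(\theta)\}.
$$
The polynomial in braces has degree $2nl$ and is bounded by $Cl\lambda$. Hence $\|T1-1\|\le C\lambda e^{-\lambda}$, and Bernstein's inequality gives $\|(T1)'\|\le Cn\lambda e^{-\lambda}$.

For (a), group the points of $G_n$ according to $(i-1)\delta\le|\theta-\psi|<i\delta$. Since $\pi/n\le2\pi\delta$, each group has at most $Cn\delta$ points. By (S.2),
$$
|Th(\theta)-h(\theta)T1(\theta)|\le C\sum_{i\ge1}i^{-2}\min(B,Ki\delta)\le CK\delta\log\{e+B/(K\delta)\}.
$$
For (b), the last bound in (S.2) gives $|(Th)'(\theta)-h(\theta)(T1)'(\theta)|\le4K\,T1(\theta)$. It also gives the derivative bound in (c).

Finally, in (c) we have $h(\psi)\le K|\theta-\psi|$, so $|\partial_\psi(hW)|\le CK|\theta-\psi|^{-2}$ almost everywhere on $S$. A Riemann sum with mesh $\pi/n$ differs from its integral by at most $\pi/n$ times the total variation. Now use the second bound in (S.2). ∎

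**Lemma 2.** *Let $f\in\mathcal H^1$, and let $A,h,Z_A$ be as in Section 3.2. Suppose $g_0\ge0$ is $K$-Lipschitz and $\|g_0-h\|\le A$. Then the function $g$ of step II.C satisfies*
$$
\|g-f\|\le\max_{Z_A}g_0+C_K\frac{\sqrt L(\log L)^2}{J},
$$
*where an empty maximum is $0$.*

*Proof.* Put $r=(f-g_0)_+$, so that $g_0+r-f=(g_0-f)_+$. Outside $Z_A$ we have $f-h=\min(f,2A)\ge A$, so $g_0\le f$. Thus $\|g_0+r-f\|\le\max_{Z_A}g_0$.

The function $r$ is $(K+1)$-Lipschitz and $0\le r\le3A$. Apply Lemma 1(a) to it, with $\lambda=3\log L$ and $\delta\asymp\sqrt L\log L/J$. ∎

### S2. A local inequality for the poles

In S2 and S3 we use the variable $x=\cos\theta$. Every causal AR(2) spectrum has the form $1/q(x)$, where $q$ is a real polynomial of degree at most two that is positive on $[-1,1]$. Call a finite sum of such terms *admissible*.

Real autoregressive roots give real poles. The spectrum (2.1) equals $c/|x-w|^2$, where $c>0$ and
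$$
w=\cos\psi\cosh\delta+i\sin\psi\sinh\delta. \tag{S.4}
$$
For an admissible sum and a set $Q$ in the upper half-plane $\mathbb H$, let $N(Q)$ be the number of terms $c_j/|x-w_j|^2$ with $w_j\in Q$. Let $M(Q)$ be the sum of their coefficients $c_j$. Write $\zeta=x+iy$ and $\Gamma(\zeta,w)=\log|(\zeta-\bar w)/(\zeta-w)|$.

**Lemma 3.** *Let $V=\sum_ja_j\Gamma(\cdot,w_j)$ be a finite sum with $a_j>0$ and $w_j\in\mathbb H$. Let $d$ be a positive measurable function on a measurable set $E\subset\mathbb R$, and let $\beta>0$.*

*(a) If $V(x+id(x))\ge\beta$ on $E$, then $\beta\int_Edx/d(x)\le2\pi\sum_ja_j$.*

*(b) If $V(x+id(x))\ge\beta d(x)$ on $E$, then $\beta\int_Ed(x)\,dx\le2\pi\sum_ja_j\operatorname{Im}w_j$.*

*Proof.* Let $H(y)=\beta$ in (a) and $H(y)=\beta y$ in (b), and put $P=\min(V,H)$. The function $P$ is Lipschitz, vanishes on $\mathbb R$, and equals $H$ near each $w_j$. At infinity, $V=O(y/|\zeta|^2)$ and $|\nabla V|=O(|\zeta|^{-2})$, so $P=V$ outside a bounded set. Green's identity gives
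$$
\int_{\mathbb H}\nabla V\cdot\nabla P=2\pi\sum_ja_jH(\operatorname{Im}w_j).
$$
The function $V-P=(V-H)_+$ has bounded support and vanishes on $\mathbb R$. Where it is positive, $\nabla P$ is the constant vector $(0,H')$. Integration along vertical lines therefore gives $\int_{\mathbb H}\nabla(V-P)\cdot\nabla P=0$. Hence
$$
\int_{\mathbb H}|\nabla P|^2=2\pi\sum_ja_jH(\operatorname{Im}w_j).
$$
For $x\in E$ we have $P(x+id(x))=H(d(x))$. By the Cauchy–Schwarz inequality, $\int_0^{d(x)}|\partial_yP|^2dy\ge H(d(x))^2/d(x)$. Integrate over $E$. ∎

**Lemma 4.** *Let $F\ge0$ be continuous on $[-1,1]$, with a zero $x_0$. Let $I$ be an open interval with closure in $(-1,1)$, on which $F$ is Lipschitz and $\mu=\inf_IF>0$. Let $Q=I+i(0,r)$ with $r>0$. As $\varepsilon\to0$, uniformly over admissible $g$ with $|g-F|\le\varepsilon$ on $[-1,1]$,*
$$
N(Q)M(Q)\ge\{1-o(1)\}\frac{\mu|I|^2}{2\pi^2}\log\frac1\varepsilon .
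$$

*Proof.* Fix $0<a<\min(r,|I|/4)$. Let $I_a$ be the set of points of $I$ at distance at least $a$ from its endpoints. Constants may depend on $F,I,r,a$, but not on $g$ or $\varepsilon$. Since $g(x_0)\le\varepsilon$ and all terms are positive,
$$
M(Q)\le(4+r^2)\varepsilon. \tag{S.5}
$$

*Step 1: discarding the other poles.* Let
$$
g_Q(\zeta)=\sum_{w_j\in Q}\frac{c_j}{(\zeta-w_j)(\zeta-\bar w_j)}.
$$
If $1/q$ is any other term and $x\in I_a$, the zeros of $q$ are at distance at least $a$ from $x$. Hence $1/q(x)\le(1+2/a)^2/q(x_0)$. Summing these bounds gives $|g_Q-F|\le C\varepsilon$ on $I_a$. In particular, $N(Q)\ge1$ for small $\varepsilon$.

Also $0\le g_Q\le\|F\|+\varepsilon$ on $\mathbb R$, because this holds on $[-1,1]$ and $g_Q$ decreases away from $I$. Consequently,
$$
|g_Q(t)-F(x)|\le C|t-x+i\varepsilon|\qquad(x\in I_{2a},\ t\in\mathbb R).
$$

*Step 2: continuation into $\mathbb H$.* Put
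$$
U=\sum_{w_j\in Q}\Gamma(\cdot,w_j),\qquad V=\sum_{w_j\in Q}\frac{c_j}{2\operatorname{Im}w_j}\Gamma(\cdot,w_j).
$$
Direct differentiation shows that $\partial_yV=\operatorname{Re}g_Q$. For $x\in I_{2a}$, the rational function
$$
\frac{g_Q(\zeta)-F(x)}{\zeta-x+i\varepsilon}\prod_{w_j\in Q}\frac{\zeta-w_j}{\zeta-\bar w_j}
$$
has no pole in the closed upper half-plane, vanishes at infinity, and is bounded by $C$ on $\mathbb R$. The maximum principle gives
$$
|g_Q(x+iy)-F(x)|\le C(\varepsilon+y)e^{U(x+iy)}. \tag{S.6}
$$

*Step 3: applying Lemma 3.* Let $D=\log(1/\varepsilon)$ and $D'=D-2\log D$. For $x\in I_{2a}$, define
$$
d(x)=\min\big(\varepsilon D,\ \inf\{y>0:U(x+iy)\ge D'\}\big).
$$
This function is positive and lower semicontinuous. The segment from $x$ to $x+id(x)$ contains no pole, and (S.6) gives $|g_Q-F(x)|\le C/D$ on it. Thus $V(x+id(x))\ge(\mu-C/D)d(x)$. By Lemma 3(b),
$$
(\mu-C/D)\int_{I_{2a}}d(x)\,dx\le\pi M(Q). \tag{S.7}
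$$
By (S.5) and (S.7), the set where $d=\varepsilon D$ has measure at most $C/D$. On its complement $E$ in $I_{2a}$, we have $U(x+id(x))=D'$. Lemma 3(a) gives
$$
D'\int_E\frac{dx}{d(x)}\le2\pi N(Q).
$$
Multiplying by (S.7) and using the Cauchy–Schwarz inequality, we obtain
$$
2\pi^2N(Q)M(Q)\ge D'(\mu-C/D)(|I|-4a-C/D)^2 .
$$
Divide by $D$, let $\varepsilon\to0$, and then let $a\to0$. ∎

### S3. Lower bounds in Theorem 1

We may assume that $f\not\equiv0$ has a zero. Put $F(x)=f(\arccos x)$. Suppose that, along a subsequence, some $g\in\mathcal F_J^*$ has error at most $\varepsilon=\kappa L/J$, where $\kappa>0$ is fixed. Then $\log(1/\varepsilon)\sim L$. We show that $\kappa\ge\Lambda^*(f)$, and that $\kappa\ge\Lambda(f)$ if $g\in\mathcal F_J$.

Fix a probability measure $\nu$ on $Z$, and finitely many disjoint open intervals $I_k$ with closures in $(-1,1)\cap\{F>0\}$. Set
$$
Q_k=I_k+i(0,r),\qquad\mu_k=\inf_{I_k}F,\qquad\gamma_k=\inf_{w\in Q_k}\int\frac{d\nu(z)}{|w-\cos z|^2}.
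$$
By positivity, $\varepsilon\ge\int g(\cos z)\,d\nu(z)\ge\sum_k\gamma_kM(Q_k)$. Lemma 4 now gives
$$
\kappa\ge\frac{1-o(1)}{2\pi^2}\sum_k\gamma_k\mu_k|I_k|^2\frac J{N(Q_k)}. \tag{S.8}
$$

*Free phases.* Since $\sum_kN(Q_k)\le J$, the Cauchy–Schwarz inequality gives
$$
2\pi^2\kappa\ge\Big(\sum_k\sqrt{\gamma_k\mu_k}\,|I_k|\Big)^2.
$$
Let $r\to0$. Then refine the intervals and let them exhaust $(-1,1)\cap\{F>0\}$. After the substitution $x=\cos\psi$, this gives $2\pi^2\kappa\ge(\int\sqrt{fW_\nu})^2$. Hence $\kappa\ge\Lambda^*(f)$.

*Equal bands.* If the pole (S.4) lies in $Q_k$, then $|\cos\psi|\le|\operatorname{Re}w|\le1-c$. Hence $\sinh\delta\le Cr$ and $|\operatorname{Re}w-\cos\psi|\le Cr$. Each band contains only one phase, so
$$
N(Q_k)\le\frac J\pi\big(|\arccos I_k|+Cr\big)+2 .
$$
Insert this in (S.8), with $\nu$ the point mass at $z\in Z$. The same limits give
$$
2\pi\kappa\ge\int_{\{F>0\}}\frac{F(x)\sqrt{1-x^2}}{(x-\cos z)^2}\,dx=\int f(\psi)W(z,\psi)\,d\psi .
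$$
Hence $\kappa\ge\Lambda(f)$. ∎

### S4. Upper bounds in Theorem 1

Let $A,h,Z_A$ be as in Section 3.2. Take $\lambda=L+\log L$, so that $\lambda e^{-\lambda}\le2/J$.

**Equal bands.** By scaling, assume $f\in\mathcal H^s$ with $s>1$. Let $g_0=T_{n,\lambda}h$, where $J/4\le n\le J$. Lemma 1 gives $\|g_0-h\|\le CL^2/J\le A$ and $\|g_0'\|\le C$. The support of $h$ is at distance at least $A$ from $Z_A$. Lemmas 1(c) and 2 therefore give, uniformly in $f$,
$$
\|g-f\|\le\{1+o(1)\}\frac L{2\pi n}\max_{\theta\in Z_A}\int h(\psi)W(\theta,\psi)\,d\psi+o(L/J). \tag{S.9}
$$

Let $\sigma=\min(s,2)$ and $\theta\in Z_A$. Since $f\ge0$,
$$
f(\theta+t)\le f(\theta+t)+f(\theta-t)\le2A+C|t|^\sigma .
$$
Thus $h(\psi)W(\theta,\psi)\le C|\theta-\psi|^{\sigma-2}$. These functions of $\psi$ are uniformly integrable, and the maximum in (S.9) is at most $C_s$.

If $\theta_J\in Z_A$ converges to $z$ along a subsequence, then $z\in Z$ and $hW(\theta_J,\cdot)\to fW(z,\cdot)$ almost everywhere. By Vitali's theorem, the upper limit of the maximum is at most $2\pi\Lambda(f)$.

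Now take $m=\lceil J/\sqrt L\rceil$ and $n=J-m$. We check that $G_n$ and $G_m$ together supply one phase per band, by the counting argument used for Beatty sequences. For any integer $k\ge1$, fewer than $kj/J+\frac12$ points of $G_k$ lie strictly below $j\pi/J$, and more than $kj/J-\frac12$ lie at or below it. Add these bounds for $k=n$ and $k=m$. Counting multiplicity, at most $j$ points lie strictly below $j\pi/J$, and at least $j$ lie at or below it.

The $j$th smallest point therefore belongs to the closure of the $j$th band. An arbitrarily small change of phases puts $g$ in $\mathcal F_J$. Together with S3 and the bound $C_s$, this proves Theorem 1(b).

**Free phases.** Assume $f\in\mathcal H^1$. If $Z_A$ is empty or $h\equiv0$, then (S.9), which used only the Lipschitz condition, gives error $o(L/J)$. Otherwise fix $0<\eta<1/100$. Below, $C$ is absolute and $C_\eta$ depends only on $\eta$.

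*Step 1: a partition adapted to $f$.* Put $\bar f=\max(f,A)$ and $\tau(\psi)=\int_0^\psi dt/\bar f(t)$. The function $\log\bar f$ is $1$-Lipschitz in the variable $\tau$. Divide $[0,\pi]$ into consecutive intervals $I_i$ of a common $\tau$-length $\eta'\in[\eta/2,\eta]$. Each has ordinary length at least $\eta A/2$, so there are $o(J)$ of them.

Choose a partition of unity $\chi_i$ that is piecewise linear in $\tau$. The transition from $\chi_i$ to $\chi_{i+1}$ takes place on the initial part of $I_{i+1}$ of $\tau$-length $\eta\eta'$. Let $I_i^*\supset I_i$ be the support of $\chi_i$, and put $\ell_i=|I_i^*|$ and $h_i=h\chi_i$.

On $I_i^*$, the function $\bar f$ varies by a factor of at most $e^{2\eta}$. Hence $\ell_i\le(1+2\eta)|I_i|$, and $\eta\bar f/4\le\ell_i\le2\eta\bar f$ on $I_i^*$. Since $h\le\bar f$ and $|\chi_i'|\le C_\eta/\bar f$, the function $h_i$ is $C_\eta$-Lipschitz and is at most $C_\eta\ell_i$.

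From now on, sums include only indices with $h_i\not\equiv0$. For these indices and $\psi\in I_i^*$,
$$
f(\psi)\ge3A/2,\qquad\operatorname{dist}(\psi,Z_A)\ge f(\psi)-A\ge f(\psi)/3. \tag{S.10}
$$

*Step 2: allocating the sources.* The function $b_i(\theta)=\int h_i(\psi)W(\theta,\psi)\,d\psi$ is positive and continuous on the compact set $Z_A$. Write $b_i(\nu)=\int b_i\,d\nu$. Let $\nu_J$ maximize $\sum_i\sqrt{\ell_ib_i(\nu)}$ over probability measures on $Z_A$, and let $\Phi_J$ be the maximum.

Put $p_i=\Phi_J^{-1}\sqrt{b_i(\nu_J)/\ell_i}$. At $\nu_J$, the derivative of the objective toward any point mass is nonpositive. Therefore
$$
\sum_ip_i\ell_i=1,\qquad\sum_i\frac{b_i(\theta)}{p_i}\le\Phi_J^2\quad(\theta\in Z_A). \tag{S.11}
$$
Set
$$
n_i=\lceil\pi J\{(1-5\eta)p_i+\eta\}\rceil,\qquad g_0=\sum_iT_{n_i,\lambda}h_i .
$$
Since $\sum_i\ell_i\le4$, the number of sources is at most
$$
\sum_i(n_i\ell_i/\pi+1)\le(1-\eta)J+o(J).
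$$
This leaves room for step II.C. Moreover, $n_i\ge\eta J$ and $n_i\ell_i\le CJ$.

*Step 3: the error.* Let $\theta\in I_k$. For the at most five indices with $|i-k|\le2$, Lemma 1(a) and (b) give
$$
\|T_{n_i,\lambda}h_i-h_i\|\le C_\eta L^2/J,\qquad\|(T_{n_i,\lambda}h_i)'\|\le C_\eta .
$$
The remaining supports are at distance at least $\eta A/2$ from $\theta$, and each point lies in at most two of them. On them, $h_iW\le C_\eta/|\theta-\psi|$. By Lemma 1(c), their total contribution to $g_0(\theta)$ is at most
$$
C_\eta\frac LJ\int_{\eta A/2}^\pi\left(\frac1t+\frac1{Jt^2}\right)dt\le C_\eta\frac{L^2}J .
$$
Their contribution to $|g_0'(\theta)|$ is at most $C_\eta L^2/(JA)=o(1)$.

Thus $\|g_0-h\|\le A$ and $\|g_0'\|\le C_\eta$, so Lemma 2 applies. We bound $g_0$ on $Z_A$ by Lemma 1(c) and (S.11). The remainder terms in Lemma 1(c) sum to at most $C_\eta L/(J^2A)$. Hence, uniformly in $f$,
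$$
E_J^*(f)\le\frac{\{1+o(1)\}\Phi_J^2}{2\pi^2(1-5\eta)}\frac LJ+o(L/J). \tag{S.12}
$$

*Step 4: bounding $\Phi_J$.* Let $R_J(\psi)=\int(\theta-\psi)^{-2}d\nu_J(\theta)$. For $\theta\in Z_A$ and $\psi\in I_i^*$, (S.3) and (S.10) give $|\partial_\psi(fW)|\le C|\theta-\psi|^{-2}$ and $\ell_i\le2\eta f(\psi)\le6\eta|\theta-\psi|$. It follows that
$$
b_i(\nu_J)\le\ell_i\{f(\psi)W_{\nu_J}(\psi)+C\eta f(\psi)R_J(\psi)\}\qquad(\psi\in I_i).
$$
Take square roots, average over $I_i$, and sum. With $S_J=\{\psi\in[0,\pi]:f(\psi)\ge3A/2\}$, this gives
$$
\Phi_J\le(1+2\eta)\int_{S_J}\left(\sqrt{fW_{\nu_J}}+C\sqrt{\eta fR_J}\right). \tag{S.13}
$$

Let $\mathcal M_J(\psi)=\sup_{t>0}\nu_J([\psi-t,\psi+t])/t$. Summing over dyadic annuli gives $R_J(\psi)\le C\mathcal M_J(\psi)/\operatorname{dist}(\psi,Z_A)$. Hence
$$
fW_{\nu_J}\le4fR_J\le C\mathcal M_J\quad\text{on }S_J .
$$
The Hardy–Littlewood inequality $|\{\mathcal M_J>t\}|\le C/t$ shows that $\sqrt{\mathcal M_J}$ is bounded in $L_{3/2}[0,\pi]$ by an absolute constant. In particular $\Phi_J\le C$, and
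$$
\sup_{f\in\mathcal H^1}E_J^*(f)\le CL/J. \tag{S.14}
$$

Now fix $f$. Pass to a subsequence on which $\Phi_J$ tends to its upper limit and $\nu_J$ converges weakly to some $\nu$. Since $\int f\,d\nu_J\le A\to0$, we have $\nu(Z)=1$.

If $f(\psi)>0$, then $W(\cdot,\psi)$ is continuous on the compact set $\{f\le f(\psi)/2\}$, which eventually contains $Z_A$. Thus $W_{\nu_J}(\psi)\to W_\nu(\psi)$. The $L_{3/2}$ bound gives uniform integrability, so (S.13) yields
$$
\limsup_J\Phi_J\le(1+2\eta)\sqrt{2\pi^2\Lambda^*(f)}+C\sqrt\eta .
$$
Insert this in (S.12) and let $\eta\to0$. Together with S3, this proves the limit in Theorem 1(a). It is finite by (S.14). ∎

### S5. Proof of Theorem 2

We use two classical results (Zygmund, 1959, Chapters III and X).

- *Jackson's theorem.* For $f\in\mathcal H^s$ and $N\ge1$, some cosine polynomial $q_N$ of degree at most $N$ satisfies $\|f-q_N\|\le C_sN^{-s}$.
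- *Szegő's inequality.* If $q=\sum_{m=0}^Na_m\cos m\theta$ and $\tilde q=\sum_{m=1}^Na_m\sin m\theta$, then $\|\tilde q'\|\le N\|q\|$.

Define a linear operator on cosine polynomials by $\mathcal Du_m=mu_m$. For $m\ge1$ we have $2\cos m\theta=u_m-u_{m-2}$, where $u_{-1}=0$. This gives
$$
\mathcal Dq=\tilde q'+\tilde q\cot\theta-(q-a_0).
$$
Since $\tilde q$ vanishes at $0$ and $\pi$, we have $\|\tilde q\cot\theta\|\le\|\tilde q'\|$. For degree at most $N$, where $N\ge1$, it follows that $\|\mathcal Dq\|\le4N\|q\|$. Hence
$$
\|e^{\delta\mathcal D}q-q\|\le(e^{4N\delta}-1)\|q\|. \tag{S.15}
$$

The coefficients of $q$ in the basis $u_m$ are at most $2\|q\|$ in absolute value. Suppose $2(N+1)\le J$ and $1/J\le\delta\le1$. By (S.1), each $m\le N$ satisfies
$$
\|T_{J,2J\delta}(e^{m\delta}u_m)-u_m\|\le\sum_{l\ne0}3J|l|e^{-J|l|\delta}.
$$
Therefore
$$
\|T_{J,2J\delta}e^{\delta\mathcal D}q-q\|\le CJ^2e^{-J\delta}\|q\|. \tag{S.16}
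$$

*Finite smoothness.* Let $\sigma=\min(s,\frac12)$ and $\delta=(s+2)L/J$. Let $N$ be the largest power of two not exceeding $\sigma J/\{8(s+2)\}$, so that $e^{4N\delta}\le J^{\sigma/2}$. Apply (S.15) to $q_1$ and to each difference $q_{2^k}-q_{2^{k-1}}$. This gives
$$
\|e^{\delta\mathcal D}q_N-q_N\|\le C_s\delta J^{\sigma/2}\sum_{1\le2^k\le N}2^{k(1-\sigma)}\le C_sLJ^{-\sigma/2}.
$$
Thus $h=e^{\delta\mathcal D}q_N$ is positive for $J\ge J_0(s,\mu)$, and $T_{J,2J\delta}h\in\mathcal F_J$. Its error is at most $C_sJ^{-s}$, by (S.16) and Jackson's theorem.

*Analytic spectra.* The cosine coefficients $a_m$ of $f$ decay geometrically. Fix $\delta\in(0,1]$ so small that $\sum_m|a_m|(e^{4m\delta}-1)<\frac12\min f$. Let $q$ be the partial sum of degree $\lfloor J/2\rfloor-1$. By (S.15), $e^{\delta\mathcal D}q>0$ for large $J$. Then (S.16) gives a geometric rate.

*Lower bound.* Let $k=2J+1$ and $f=\frac12+\frac14k^{-s}\cos k\theta$. Then $f\in\mathcal H^s$ and $f\ge\frac14$. If $g\in\mathcal F_J^*$ had $\|f-g\|<\frac14k^{-s}$, then $g-\frac12$ would change sign at least $2J+1$ times in $(0,\pi)$. This is impossible, because it is a rational function of $\cos\theta$ whose numerator has degree at most $2J$. ∎

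### S6. Proof of Theorem 3

The grid $G_n$ consists of odd multiples of $\pi/(2n)$. Hence the grids for distinct powers of two $n\le J/2$ are disjoint, and all their points are at least $\pi/J$ apart. Let $n_0$ be the largest such power of two.

**The case $s>1$.** Apply (S.9) with $n=n_0$ and with $m$ a power of two. This gives the upper bound. The lower bound follows from (6.1) and scaling.

**The case $s<1$.** The lower bound is in Theorem 2. For the upper bound, put $b=4^{1/(1-s)}$ and $t_k=b^k/J$. Let $k_0$ be the least integer with $t_{k_0+1}\ge1$. Define the standard Lipschitz minorants
$$
f_k(\theta)=\inf_{y\in[0,\pi]}\{f(y)+t_k^{s-1}|\theta-y|\}\quad(0\le k\le k_0),\qquad f_{k_0+1}=0 .
$$
They decrease with $k$ and satisfy $0\le f-f_k\le t_k^s$. Thus $h_k=f_k-f_{k+1}$ takes values in $[0,t_{k+1}^s]$ and is $2t_k^{s-1}$-Lipschitz.

Take $n_k=2^{-k}n_0$ and $\lambda_k=2(k+1)\log b$. Since $2^{k_0}\le\sqrt J$, each $n_k$ is an integer and $\lambda_k\le2n_k$. We have $\lambda_k/(2n_k)\asymp(k+1)2^k/J$ and $t_k^{s-1}=4^{-k}J^{1-s}$. Lemma 1(a) gives
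$$
\|T_{n_k,\lambda_k}h_k-h_k\|\le C_s(k+1)^22^{-k}J^{-s}.
$$
Since $\sum_kh_k=f_0$ and $\|f-f_0\|\le J^{-s}$, the mixture $\sum_kT_{n_k,\lambda_k}h_k$ has error at most $C_sJ^{-s}$.

**The case $s=1$.** For free phases, use (S.14) and (6.1). For equal bands, Lemma 1(a) gives $\|T_{J,2L}f-f\|\le CL^2/J$.

For the matching lower bound, take $f=|\cos\theta|\in\mathcal H^1$, so that $F(x)=|x|$. Let $g\in\mathcal F_J$, viewed as a function of $x$. We may assume $\|g-F\|\le J^{-5/6}$, since otherwise the bound already holds.

For each $t=2^{-k}\in[J^{-1/2},1]$, the function $g(tx)/t$ is admissible and is within $J^{-1/3}$ of $F$ on $[-1,1]$. Its terms with nonreal poles are $c_jt^{-3}/|x-w_j/t|^2$. Apply Lemma 4 to it, with $\varepsilon=J^{-1/3}$ and $Q=(\frac14,\frac12)+i(0,\frac14)$. In terms of the poles of $g$, this gives
$$
N(tQ)M(tQ)\ge ct^3L,
$$
with $c$ independent of $t$.

By (S.4), a pole in $tQ$ has $|\cos\psi|\le t/2$, so $N(tQ)\le CJt$. Therefore $M(tQ)\ge ct^2L/J$. The boxes $tQ$ are disjoint, there are at least $cL$ of them, and $|w|\le t$ on $tQ$. Hence
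$$
\|g-F\|\ge g(0)\ge\sum_tt^{-2}M(tQ)\ge cL^2/J .\qquad∎
$$
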